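# A Short Proof for Deployment Efficient Reward-Free Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) proved that a linear Markov decision process (MDP) of dimension $d$ and horizon $H$ can be explored without rewards in $H$ deployments of $\tilde O(d^9H^{14}/\epsilon^5)$ episodes each, with no reachability assumption. We give a short, self-contained proof of this theorem through a simpler algorithm. The original argument predicts the information matrix of each exploration policy to multiplicative accuracy. Ours predicts only expected feature vectors, one layer earlier and to additive accuracy. It needs no matrix concentration, no fixed-point iteration, no independent copies of the data and no induction over deployments. The algorithm runs in polynomial time and uses $\tilde O(d^9H^8/\epsilon^3)$ episodes per deployment. A short additional argument lowers this to $\tilde O(d^9H^6/\epsilon^2)$.

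## 1 Introduction

In clinical studies, robotics and recommendation, putting a new policy into service is often far more expensive than running an existing one many times. This makes it natural to count *deployments*, that is, batches of episodes of a predetermined size collected with a single policy (Matsushima et al., 2020; Huang et al., 2022).

For linear MDPs, Huang et al. (2022) showed that $\tilde\Omega(H)$ deployments are necessary when batches have polynomial size. They, and later Qiao & Wang (2022), achieved $H$ deployments when every feature direction can be reached sufficiently often. Zhang et al. (2025) removed that assumption. Their solution nests two iterative procedures and propagates matrix-valued estimates through the MDP, and its analysis takes thirteen lemmas. This raises the following question:

*Is there an elementary reason why $H$ deployments suffice in every linear MDP?*

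**Our Contribution.** We give a proof in five short lemmas. Its probabilistic tools are the inequalities of Hoeffding and Markov.

**Theorem 1** (Informal version of Theorem 4). *Reward-free exploration in any linear MDP can be completed in $H$ deployments of $\tilde O(d^9H^8/\epsilon^3)$ episodes each. With probability $1-\delta$, the data yield an $\epsilon$-optimal policy for all linear rewards simultaneously.*

Here $\tilde O$ hides factors polylogarithmic in $d,H,1/\epsilon,1/\delta$. Our algorithm differs from that of Zhang et al. (2025), but it has every guarantee in their Theorems 1 and 4. In particular, the initial distribution is unknown, the number of deployments is exactly $H$, and the sample size does not depend on the number of states or actions.

Sections 2 and 3 cover earlier work and the setting. Section 4 explains the idea, Section 5 gives the algorithm, and Section 6 analyzes it. Appendices A and B prove the supporting lemmas. Appendix C, which Theorem 1 does not need, obtains the rate $\epsilon^{-2}$.

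## 2 Related Work

**Deployment Efficiency and Reward-free Exploration.** Reward-free exploration was introduced by Jin et al. (2020a) and studied in linear MDPs by Wang et al. (2020). From Huang et al. (2022) we take the layer-by-layer schedule, coordinatewise offline evaluation, and the rounding of regression weights to a grid. Stopping trajectories at poorly known states goes back to Kearns & Singh (2002). It was applied to deployment efficiency by Qiao et al. (2022) in tabular MDPs, and with an ellipsoidal test by Zhang et al. (2025). Our truncation is a state-level version of the latter. Barnea et al. (2026) study the related question of how many phases cooperative exploration needs.

**Policy Covers and Spanners.** Barycentric spanners are due to Awerbuch & Kleinberg (2008). Mhammedi et al. (2023) explore low-rank MDPs with spanners of expected features, and our spanner routine is a variant of their error-tolerant one. Their oracles collect new episodes, so their method is not deployment efficient. Golowich et al. (2023) use policy covers relative to a truncated MDP.

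Closest in spirit is Huang, Chen & Jiang (2023). They combine spanners with clipped occupancies that lie below the true ones, and obtain deployment efficiency without reachability. They assume that the other factor of the transition kernel is known or lies in a given class. They also pay polynomially in the number of actions and enumerate a policy class.

Using a separate design over the actions of each state is likewise known (Ruan et al., 2021; Wang et al., 2021; Zhu et al., 2022). Zhang et al. (2025) use one in their first layer.

**Technical Comparison with Existing Algorithms.** The ingredients above are not new. Our contribution is an arrangement of them in which the difficult steps of the original proof do not arise.

| Task | Zhang et al. (2025) | This paper |
|---|---|---|
| Quantity predicted offline | Information matrices, multiplicatively | Mean vectors, additively |
| Truncation rule | Approximate fixed points, before sampling | Observed Gram matrix, after sampling |
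| Statistical dependence | Polynomially many copies of each dataset | One dataset per layer |
| Concentration | Matrix-valued, via Lieb's inequality | Scalar |
| Unknown initial distribution | Separate algorithm and proof | A dummy layer |
| Coverage | Three-part induction over layers | One direct inequality |

## 3 Preliminaries

**Episodic MDPs.** An episode starts at $s_1\sim d_{\rm ini}$. In layer $h\in[H]=\{1,\dots,H\}$, the learner sees $s_h\in\mathcal S$, plays $a_h\in\mathcal A$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Both $d_{\rm ini}$ and $P$ are unknown. Mean rewards $r_h(s,a)$ lie in $[0,1]$.

A *policy* is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$. There is always an optimal policy of this form. A policy is $\epsilon$-optimal if $\mathbb E_\pi\sum_h r_h(s_h,a_h)$ is within $\epsilon$ of the maximum. As usual, maxima over actions are taken to be attained, and all choices are made by fixed measurable rules.

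**Linear Function Approximation.**

**Assumption 2** (Linear MDP; Jin et al., 2020b). *There are known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$ such that*
$$r_h(s,a)=\langle\phi_h(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\mu_h\phi_h(s,a),$$
*where $\|\theta_h\|\le\sqrt d$, and $\|\mu_h^\top f\|\le\sqrt d$ for every $f:\mathcal S\to[-1,1]$.*

Thus $\mathbb E[f(s_{h+1})\mid s_h,a_h]=\langle\phi_h(s_h,a_h),\mu_h^\top f\rangle$.

We prepend a dummy layer $0$ with one state $s_0$, one action, feature $\phi_0=e_1$ and $\mu_0^\top f=(\mathbb E_{d_{\rm ini}}f)\,e_1$. It satisfies Assumption 2. Sampling its transition just means observing $s_1$.

**Deployment-efficient Reward-free Exploration.**

**Definition 3** (after Huang et al., 2022). *An algorithm has deployment complexity $K$ if it collects $K$ batches of $N$ episodes without observing rewards, each batch with one mixture of policies, and:*

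*(a) with probability $1-\delta$, for every reward satisfying Assumption 2, it returns an $\epsilon$-optimal policy when given $\{\theta_h\}_{h\in[H]}$, with no further interaction;*

*(b) $N$ is fixed in advance and is polynomial in $d,H,1/\epsilon,\log(1/\delta)$.*

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $e_1,\dots,e_d$ for the standard basis. Let $z_+=\max\{z,0\}$, and let $\operatorname{clip}(z)$ be the point of $[-1,1]$ nearest to $z$. The symbols $\mathbb E_\pi$ and $\Pr_\pi$ refer to a fresh trajectory, with the collected data held fixed.

## 4 Technical Overview

**Truncating after Sampling.** Once layer $h$ has been sampled, call a state *known* if regression on that sample is accurate for all its actions. Stop every trajectory at its first unknown state. Offline planning and evaluation in this truncated MDP are accurate by construction, however poor the exploration was. It remains to show that no policy is stopped often.

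**First Moments Suffice.** The indicator $f$ of the unknown states in layer $h$ is nonlinear, and it is not available when we design deployment $h$. However, its expectation is a linear function of the expected feature in layer $h-1$, whatever $f$ turns out to be. We therefore mix $d$ policies whose truncated expected features span those of all policies with bounded coefficients. Up to a small additive error, no policy in the truncated MDP reaches an unknown state more than $4d$ times as often as this mixture does.

The mixture itself rarely reaches one. It plays a spanning set of actions in layer $h$, and an i.i.d. sample covers most of its own distribution.

**Why Errors Do Not Compound.** We design the mixture in the truncated MDP and run it in the true MDP. Since $f\ge0$, restoring the stopped trajectories can only increase the mixture's expectation of $f$. Mass lost in earlier layers therefore never enters the bound for layer $h$.

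**Handling Dependency Issues.** Deployment $h+1$ is designed from features in layer $h$, so its design never reads the transitions out of layer $h$. Those transitions are thus conditionally independent of the truncation in layer $h+1$. One union bound over a grid then handles every regression, including those for all future rewards.

## 5 Algorithms

Given $\epsilon,\delta\in(0,1)$, set
$$\alpha=\frac{\epsilon}{50d^2H^3},\qquad \eta=9\sqrt d\,H\alpha,\qquad L=4d\log\frac{4NH}{\delta},$$
where $N$ is the least positive integer satisfying
$$N\ge\frac{768\,dL^2}{H\alpha^3}.\tag{1}$$
Then $N=\tilde O(d^9H^8/\epsilon^3)$ and $\sqrt d/N\le\alpha$.

**Main algorithm: `Explore` (Algorithm 1).** It uses an offline oracle $O_k$ for each layer $k$, and *spanning actions* $a_h^1(s),\dots,a_h^d(s)$ for each state. Both are defined at the end of this section.

> **Algorithm 1** `Explore`. For $h=0,1,\dots,H-1$:
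>
> 1. If $h\ge1$, let $\pi^1,\dots,\pi^d$ be the labels returned by `Spanner`$(O_{h-1},\eta)$. If $h=0$, choose them arbitrarily.
> 2. Deploy the following mixture for $N$ episodes. Draw $(i,j)$ uniformly from $[d]^2$, follow $\pi^i$ before layer $h$, play $a_h^j(s_h)$ in layer $h$, and play a fixed action afterwards.
> 3. From episode $n$, keep only the layer-$h$ feature $\phi_{h,n}$ and the next state $s'_{h,n}$. Call this dataset $\mathcal D_h$.

Let $\nu_h$ be the law of $s_h$ in deployment $h$. From $\mathcal D_h$ define
$$\Lambda_h=I+\sum_{n=1}^N\phi_{h,n}\phi_{h,n}^\top,\qquad \hat\mu_h(f)=\Lambda_h^{-1}\sum_{n=1}^N\phi_{h,n}f(s'_{h,n}),$$
$$g_h(s)=4\sqrt L\,\max_a\|\phi_h(s,a)\|_{\Lambda_h^{-1}},\qquad \mathcal K_h=\{s:g_h(s)\le\alpha\}.$$
The states in $\mathcal K_h$ are the known ones. Transitions out of layer $H$ affect no reward, so that layer needs no data and we put $\mathcal K_H=\mathcal S$.

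**`LSVI` (Algorithm 2).** This is least-squares value iteration restricted to known states. It *optimizes* when no policy is supplied and *evaluates* otherwise. We only evaluate policies that it has itself returned.

> **Algorithm 2** `LSVI`. Input: $\theta_0,\dots,\theta_k$, and optionally a policy $\hat\pi$. Set $V_{k+1}=0$. For $t=k,\dots,0$:
>
> 1. Let $w_t$ be $\theta_t+\hat\mu_t(V_{t+1})$, with each coordinate rounded to the nearest multiple of $1/N$. For $t=k$ the second term is zero and no data are read.
> 2. If no policy was supplied, set $\hat\pi_t(s)=\arg\max_a\langle\phi_t(s,a),w_t\rangle$.
> 3. Set $V_t(s)=\mathbb I[s\in\mathcal K_t]\cdot\operatorname{clip}\langle\phi_t(s,\hat\pi_t(s)),w_t\rangle$.
>
> Return $\hat\pi$ and $\hat v=V_0(s_0)$.

In the **planning phase**, we return the policy computed by `LSVI`$(0,\theta_1/H,\dots,\theta_H/H)$.

**`Spanner` (Algorithm 3).** An *oracle* maps each unit vector $u$ to a vector $y(u)\in[-1,1]^d$ together with a label, which will be a policy or an action. The routine also uses *filler* vectors of small norm, which carry an arbitrary label.

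> **Algorithm 3** `Spanner`. Input: an oracle and a tolerance $\kappa\in(0,1]$.
>
> 1. Start with the matrix of fillers $Y=[y_1,\dots,y_d]=\kappa I$.
> 2. Let $z_i^\top$ be row $i$ of $Y^{-1}$, and let $u_i=z_i/\|z_i\|$. The candidates for column $i$ are $y(u_i)$, $y(-u_i)$ and the filler $\kappa u_i$.
> 3. If some column $i$ has a candidate $y$ with $|\langle z_i,y\rangle|>2$, replace $y_i$ by $y$ and go to step 2. Otherwise return the labels of $y_1,\dots,y_d$.

We use this routine with two oracles.

- **Actions.** Given $h$ and $s$, the oracle returns the label $a=\arg\max_{a'}\langle\phi_h(s,a'),u\rangle$ and the vector $y(u)=\phi_h(s,a)$. The spanning actions $a_h^j(s)$ are the output of `Spanner` with tolerance $N^{-1/2}$. They depend on no data.
- **Policies.** The oracle $O_k$ obtains its label $\pi_u$ by running `LSVI` with $\theta_k=u$ and $\theta_t=0$ for $t<k$. Coordinate $i$ of $y(u)$ is the value `LSVI` returns when it evaluates $\pi_u$ with $e_i$ in place of $u$.

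## 6 Analysis

**Theorem 4.** *Under Assumption 2, Algorithm 1 makes $H$ deployments of $N=\tilde O(d^9H^8/\epsilon^3)$ episodes each. With probability at least $1-\delta$, for every reward $\{\theta_h\}_{h\in[H]}$ satisfying Assumption 2, the planning phase returns a policy $\hat\pi$ with*
$$\mathbb E_{\hat\pi}\Big[\sum_{h=1}^H r_h(s_h,a_h)\Big]\ge\max_\pi\mathbb E_\pi\Big[\sum_{h=1}^H r_h(s_h,a_h)\Big]-\epsilon.$$
*For finite $\mathcal A$, both phases use $\mathrm{poly}(d,H,N,|\mathcal A|)$ arithmetic operations.*

**Truncated MDP.** Let $\chi_h$ be the indicator that $s_t\in\mathcal K_t$ for all $0\le t\le h$, with $\chi_{-1}=1$. The truncated expected feature of a policy is
$$x_h^\pi=\mathbb E_\pi[\chi_h\,\phi_h(s_h,a_h)].$$

The proof rests on three lemmas. The first contains all the probability. Let $G=(N^{-1}\mathbb Z)^d\cap[-2N,2N]^d$, and let $\mathcal F_h$ consist of the functions
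$$s\mapsto\mathbb I[s\in\mathcal K_h]\cdot\operatorname{clip}\langle\phi_h(s,a_w(s)),w'\rangle,\qquad w,w'\in G,$$
where $a_w(s)=\arg\max_a\langle\phi_h(s,a),w\rangle$.

**Lemma 5** (Good event). *With probability at least $1-\delta$, the following hold for all $0\le h<H$:*

*(i) $|\langle\phi_h(s,a),\hat\mu_h(f)-\mu_h^\top f\rangle|\le g_h(s)$ for all $s,a$ and all $f\in\mathcal F_{h+1}$;*

*(ii) $\mathbb E_{s\sim\nu_h}[g_h(s)^2]\le768\,d^2L^2/N$.*

Call this event $\mathcal E$. The other two lemmas are deterministic consequences of it.

**Lemma 6** (Offline accuracy). *Assume $\mathcal E$. Let $0\le k\le H$, and suppose that $\|\theta_t\|\le\sqrt d$ for all $t$ and $\sum_{t=0}^k\sup_{s,a}|\langle\phi_t(s,a),\theta_t\rangle|\le1$. Put $J(\pi)=\sum_{t=0}^k\langle x_t^\pi,\theta_t\rangle$. Then the output of `LSVI` satisfies*
$$|\hat v-J(\hat\pi)|\le3H\alpha.$$
*When `LSVI` optimizes, we also have $J(\pi)\le\hat v+3H\alpha$ for every policy $\pi$.*

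**Lemma 7** (Coverage). *Assume $\mathcal E$. For every $0\le h<H$, every policy $\pi$ and every function $f$ with values in $[0,1]$,*
$$\mathbb E_\pi[\chi_{h-1}f(s_h)]\le4d\,\mathbb E_{\nu_h}[f]+36d^2H\alpha.$$

Lemmas 5 and 6 are proved in Appendix B. Lemma 7 is the central step, and we prove it after the theorem.

*Proof of Theorem 4.* There is one deployment for each $h=0,\dots,H-1$. Lemma 8 in Appendix A bounds the number of oracle calls, and `LSVI` needs its value functions only at $s_0$ and the stored states. This gives the running time.

Assume $\mathcal E$. By Markov's inequality, Lemma 5(ii) and (1),
$$\Pr_{s\sim\nu_h}[s\notin\mathcal K_h]\le\frac{768\,d^2L^2}{N\alpha^2}\le dH\alpha.$$
Lemma 7 with $f(s)=\mathbb I[s\notin\mathcal K_h]$ now gives, for every $\pi$ and $h<H$,
$$\Pr_\pi[\chi_{h-1}=1,\ s_h\notin\mathcal K_h]\le40d^2H\alpha.\tag{2}$$
Summing over $h$ yields $\Pr_\pi[\chi_H=0]\le40d^2H^2\alpha$.

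Fix any reward, and let
$$v(\pi)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h),\qquad J(\pi)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H\chi_hr_h(s_h,a_h).$$
Since rewards lie in $[0,1]$, we have $0\le v(\pi)-J(\pi)\le40d^2H^2\alpha$. Lemma 6 applies to the planning call with this $J$. Hence, for every $\pi$,
$$v(\pi)\le J(\pi)+40d^2H^2\alpha\le J(\hat\pi)+6H\alpha+40d^2H^2\alpha\le v(\hat\pi)+\epsilon/H.$$
The event $\mathcal E$ does not depend on the reward, so this holds for all rewards at once. ∎

*Proof of Lemma 7.* For $h=0$, both expectations equal $f(s_0)$ and the claim is trivial. Let $h\ge1$ and $k=h-1$.

Apply Lemma 6 to the calls made by $O_k$. For every unit vector $u$ and every policy $\pi$,
$$\|y(u)-x_k^{\pi_u}\|\le3\sqrt d\,H\alpha=\eta/3,$$
$$\langle u,x_k^\pi\rangle\le\langle u,x_k^{\pi_u}\rangle+6H\alpha\le\langle u,y(u)\rangle+\eta.$$
By Lemma 8, we can therefore write $x_k^\pi=\sum_ic_iy_i$ with $|c_i|\le4$, where $y_1,\dots,y_d$ are the final columns of `Spanner`$(O_k,\eta)$.

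Let $q=\mu_k^\top f$, so that $\|q\|\le\sqrt d$. For every policy $\pi'$, Assumption 2 and $f\ge0$ give
$$0\le\langle x_k^{\pi'},q\rangle=\mathbb E_{\pi'}[\chi_{h-1}f(s_h)]\le\mathbb E_{\pi'}[f(s_h)].$$
Each $y_i$ is within distance $\eta$ of $x_k^{\pi^i}$, or of $0$ if it is a filler. In both cases $|\langle y_i,q\rangle|\le\mathbb E_{\pi^i}[f(s_h)]+\sqrt d\,\eta$. Thus
$$\mathbb E_\pi[\chi_{h-1}f(s_h)]=\sum_{i=1}^dc_i\langle y_i,q\rangle\le4\sum_{i=1}^d\mathbb E_{\pi^i}[f(s_h)]+4d^{3/2}\eta=4d\,\mathbb E_{\nu_h}[f]+36d^2H\alpha.\qquad∎$$

## 7 Conclusion

Exploring a linear MDP in $H$ deployments does not require predicting information matrices. It is enough to span the truncated expected features of one layer and the actions of the next, and then truncate according to the data received. We have not optimized the exponents of $d$ and $H$. It would be interesting to know whether the total of $\tilde O(d^2H^5/\epsilon^2)$ episodes, which Qiao & Wang (2022) obtain under explorability for small $\epsilon$, is achievable in $H$ deployments without that assumption.

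## A Technical Lemmas

The first lemma is the determinant argument of Awerbuch & Kleinberg (2008), made tolerant to errors in the manner of Mhammedi et al. (2023).

**Lemma 8.** *`Spanner` stops after at most $d\log_2(\sqrt d/\kappa)$ replacements. Suppose $x\in\mathbb R^d$ satisfies $\langle u,x\rangle\le\langle u,y(u)\rangle+\kappa$ for every unit vector $u$. Then $x=\sum_ic_iy_i$ with $|c_i|\le4$, where $y_1,\dots,y_d$ are the final columns.*

*Proof.* By Cramer's rule, replacing $y_i$ by $y$ multiplies $|\det Y|$ by $|\langle z_i,y\rangle|>2$. In particular, $Y$ stays invertible. The value of $|\det Y|$ starts at $\kappa^d$ and never exceeds $d^{d/2}$, because every column has norm at most $\sqrt d$. This bounds the number of replacements.

At termination, the test on the filler gives $\kappa\|z_i\|\le2$. The coefficients of $x$ are $c_i=\langle z_i,x\rangle$, and for either sign
$$\pm c_i=\|z_i\|\langle\pm u_i,x\rangle\le|\langle z_i,y(\pm u_i)\rangle|+\kappa\|z_i\|\le4.\qquad∎$$

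The second is an i.i.d. form of the elliptical potential argument (Abbasi-Yadkori et al., 2011; see also Zanette et al., 2021).

**Lemma 9.** *Let $\phi_1,\dots,\phi_N$ be i.i.d. from a distribution $\rho$ on the unit ball of $\mathbb R^d$, and let $A_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. With probability at least $1-\delta'$,*
$$\mathbb E_{\phi\sim\rho}\|\phi\|^2_{A_N^{-1}}\le\frac2N\Big(d\log(1+N)+\log\frac1{\delta'}\Big).$$

*Proof.* Let $m_n=\mathbb E_{\phi\sim\rho}\|\phi\|^2_{A_n^{-1}}$, which is nonincreasing in $n$. We have $\det A_n=(1+\|\phi_n\|^2_{A_{n-1}^{-1}})\det A_{n-1}$, and $1/(1+z)\le1-z/2$ on $[0,1]$. Hence
$$\mathbb E\Big[\frac1{\det A_n}\,\Big|\,\phi_1,\dots,\phi_{n-1}\Big]\le\frac{1-m_{n-1}/2}{\det A_{n-1}}\le\frac{e^{-m_{n-1}/2}}{\det A_{n-1}}.$$
Iterating, $\exp(\frac12\sum_{n=0}^{N-1}m_n)/\det A_N$ has mean at most $1$. By Markov's inequality, it is at most $1/\delta'$ with probability at least $1-\delta'$. Finally, $\sum_{n=0}^{N-1}m_n\ge Nm_N$ and $\det A_N\le(1+N)^d$. ∎

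## B Missing Proofs

### B.1 Proof of Lemma 5

Fix $h$. It suffices to show that each part fails with probability at most $\delta/(2H)$.

**Part (i).** Condition on $\mathcal D_0,\dots,\mathcal D_{h-1}$ and on the features $\phi_{h,1},\dots,\phi_{h,N}$. The next states $s'_{h,n}$ are then independent, with laws $\mu_h\phi_{h,n}$.

If $h=H-1$, the class $\mathcal F_{h+1}$ is deterministic. Otherwise, note that $O_h$ uses $\mathcal D_h$ only through $\mathcal K_h$, which depends only on the features. So the mixture in deployment $h+1$ is already determined, and $\mathcal D_{h+1}$ is conditionally independent of the states $s'_{h,n}$. Condition on $\mathcal D_{h+1}$ as well. This fixes $\mathcal F_{h+1}$ without changing the joint law of those states.

Fix $f\in\mathcal F_{h+1}$. The variables $\zeta_n=f(s'_{h,n})-\langle\phi_{h,n},\mu_h^\top f\rangle$ are independent and centered, and each lies in an interval of length $2$. With $Z=\Lambda_h^{-1/2}\sum_n\phi_{h,n}\zeta_n$, we have
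$$\Lambda_h^{1/2}\big(\hat\mu_h(f)-\mu_h^\top f\big)=Z-\Lambda_h^{-1/2}\mu_h^\top f.\tag{3}$$
Every unit vector $u$ satisfies $\sum_n\langle u,\Lambda_h^{-1/2}\phi_{h,n}\rangle^2\le1$. Hoeffding's inequality therefore gives $\Pr[\langle u,Z\rangle>\sqrt{2L}]\le e^{-L}$.

The unit sphere has a $\frac12$-net of size at most $5^d$, and $\|Z\|$ is at most twice the maximum of $\langle u,Z\rangle$ over this net. Also $|\mathcal F_{h+1}|\le|G|^2\le(5N^2)^{2d}$. So $\|Z\|\le2\sqrt{2L}$ for all $f\in\mathcal F_{h+1}$, except with probability at most
$$(125N^4)^de^{-L}\le\frac{\delta}{2H}.$$
Outside that event, (3) gives $\|\hat\mu_h(f)-\mu_h^\top f\|_{\Lambda_h}\le2\sqrt{2L}+\sqrt d\le4\sqrt L$. Part (i) follows by Cauchy–Schwarz.

**Part (ii).** Fix a state $s$, and let $y_1,\dots,y_d$ be the final columns of its action spanner. By Lemma 8, every $\phi_h(s,a)$ is a combination of them with coefficients in $[-4,4]$. Each $y_j$ either equals $\phi_h(s,a_h^j(s))$ or has norm $N^{-1/2}$. Since $\Lambda_h\succeq I$,
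$$\max_a\|\phi_h(s,a)\|^2_{\Lambda_h^{-1}}\le16d\sum_{j=1}^d\|y_j\|^2_{\Lambda_h^{-1}}\le16d^2\Big(\frac1d\sum_{j=1}^d\|\phi_h(s,a_h^j(s))\|^2_{\Lambda_h^{-1}}+\frac1N\Big).\tag{4}$$

Given the earlier deployments, the features in $\mathcal D_h$ are i.i.d. copies of $\phi_h(s,a_h^j(s))$, where $s\sim\nu_h$ and $j$ is uniform and independent of $s$. Apply Lemma 9 with $\delta'=\delta/(2H)$. With probability at least $1-\delta'$, the average over $j$ in (4) has $\nu_h$-expectation at most $2L/N$. In that case
$$\mathbb E_{\nu_h}[g_h^2]\le16L\cdot16d^2\cdot\frac{2L+1}N\le\frac{768\,d^2L^2}N.\qquad∎$$

### B.2 Proof of Lemma 6

Since $|V_{t+1}|\le1$ and $\Lambda_t\succeq I$, the vector rounded in step 1 of `LSVI` has norm at most $\sqrt d+N\le2N$. So $w_t\in G$. A supplied policy comes from an earlier call and is therefore greedy for vectors in $G$. Thus $V_t\in\mathcal F_t$ in both modes.

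Rounding moves a vector by at most $\sqrt d/N\le\alpha$. Put $b_t(s)=\alpha+g_t(s)$ for $t<k$, and $b_k(s)=\alpha$. By Lemma 5(i), for all $s,a$,
$$|\langle\phi_t(s,a),\,w_t-\theta_t-\mu_t^\top V_{t+1}\rangle|\le b_t(s).\tag{5}$$

The value function of a policy $\pi$ in the truncated MDP is given by $U^\pi_{k+1}=0$ and
$$U_t^\pi(s)=\mathbb I[s\in\mathcal K_t]\,\langle\phi_t(s,\pi_t(s)),\,\theta_t+\mu_t^\top U^\pi_{t+1}\rangle.$$
It satisfies $|U_t^\pi|\le1$ and $U_0^\pi(s_0)=J(\pi)$. Consider two cases.

- Let $\pi=\hat\pi$ and $D_t=|U_t^\pi-V_t|$. Here we use $|U-\operatorname{clip}z|\le|U-z|$ for $|U|\le1$.
- When `LSVI` optimizes, let $\pi$ be arbitrary and $D_t=(U_t^\pi-V_t)_+$. Here we use $V_t(s)\ge\operatorname{clip}\langle\phi_t(s,\pi_t(s)),w_t\rangle$ on $\mathcal K_t$, and $(U-\operatorname{clip}z)_+\le(U-z)_+$ for $|U|\le1$.

Both $U_t^\pi$ and $V_t$ vanish outside $\mathcal K_t$. In either case, (5) therefore gives
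$$D_t(s)\le\mathbb I[s\in\mathcal K_t]\Big(b_t(s)+\mathbb E_{s'\sim P_t(\cdot\mid s,\pi_t(s))}D_{t+1}(s')\Big).$$
Unrolling this recursion yields
$$D_0(s_0)\le(k+1)\alpha+\sum_{t=0}^{k-1}\mathbb E_\pi[\chi_t\,g_t(s_t)].\tag{6}$$
Each expectation is at most $\alpha$, by the definition of $\mathcal K_t$. So $D_0(s_0)\le(2k+1)\alpha\le3H\alpha$, which proves both claims. ∎

## C A Sharper Dependence on $\epsilon$

Inequality (6) needs $g_t$ to be small only on average. Using this costs one induction and improves the sample size.

**Proposition 10.** *Let $\tau^2=\alpha/(40d^2H)$. Redefine $\mathcal K_h=\{s:g_h(s)\le\tau\}$ for $h<H$, and replace (1) by $N\ge30720\,d^3L^2/\alpha^2$. Then Theorem 4 holds with $N=\tilde O(d^9H^6/\epsilon^2)$.*

*Proof.* The proof of Lemma 5 is unchanged, and $\sqrt d/N\le\alpha$ still holds. Assume $\mathcal E$. We show by induction on $0\le h<H$ that
$$\mathbb E_\pi\big[\chi_{h-1}\min\{g_h(s_h)^2,\tau^2\}\big]\le\alpha^2\quad\text{for every }\pi.\tag{7}$$

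Suppose (7) holds in all layers $t<h$. Since $\chi_tg_t^2\le\chi_{t-1}\min\{g_t^2,\tau^2\}$, Cauchy–Schwarz gives $\mathbb E_\pi[\chi_tg_t(s_t)]\le\alpha$ for $t<h$. By (6), Lemma 6 holds for all $k\le h$. Hence Lemma 7 holds in layer $h$.

Apply Lemma 7 to $f=\min\{g_h^2/\tau^2,1\}$ and multiply by $\tau^2$. By Lemma 5(ii), the left side of (7) is at most
$$\frac{3072\,d^3L^2}N+36d^2H\alpha\tau^2\le0.1\alpha^2+0.9\alpha^2=\alpha^2.$$
This completes the induction, and Lemma 6 then holds for $k=H$ as well.

By (7), the probability in (2) is at most $\alpha^2/\tau^2=40d^2H\alpha$. The rest of the proof of Theorem 4 applies unchanged. ∎
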